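# On Axelsson's convergence theorem for approximate Newton methods: a short proof and its range of validity

Claude

*Autonomous unpublished manuscript*

*Summary.* We give a short proof of Axelsson's global convergence theorem for inexact Newton directions combined with residual minimization, for all exponents for which it is true. The derivative is assumed to be Hölder continuous with exponent $\gamma$, and the Newton correction to be bounded by a multiple of the $\nu$th power of the residual. The tolerances for the linear systems are at most $\frac12$ and at most a multiple of the reciprocal condition number. If $\nu(1+\gamma)\ge1$, the residuals decrease geometrically. If $\nu(1+\gamma)>1$ and the tolerances are also bounded by a positive power of the residual, superlinear convergence begins within a number of steps that is mesh independent whenever the constants and the initial residuals are uniformly bounded. For $\nu(1+\gamma)<1$ the published theorem is false, and we determine the exact worst-case algebraic order instead. The accompanying two-level estimate is also proved briefly, with its smoothness hypothesis imposed at the exact solution.

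*Keywords:* inexact Newton methods, global convergence, mesh independence, Hölder continuity, two-level methods

*AMS classification:* 65H10, 65J15, 65N30

## 1. Introduction

A Newton-type method for a discretized boundary value problem is called mesh independent if its iteration count stays bounded under refinement; see [1]. Axelsson [2] studied this property for a scheme that solves the nonlinear problem on a coarse mesh and makes one linear correction on a fine mesh. His main convergence result, Theorem 4.1 of [2], asserts that the coarse mesh iteration reduces the residual geometrically from any starting vector. His Theorem 4.2 deduces mesh independence.

Our purpose is to simplify the proof. The statements cannot be proved exactly as printed, because parts of them are false. Each restriction that we add is justified by a counterexample.

Section 2 treats the fine mesh correction by Céa's argument [6], with the smoothness hypothesis imposed at the exact solution. The two-level idea is due to Xu; see [11]. This section is independent of the rest.

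Sections 3 and 4 contain the main proof. The argument in [2] computes an optimal stepsize for each iteration and separates two cases according to its size. It then proves together that the residuals decrease and that the stepsizes stay away from zero. All three steps can be omitted. Monotonicity is available at the outset, by letting the trial step tend to zero. When $\nu(1+\gamma)\ge1$, a single scalar function then majorizes every residual ratio, and it suffices to observe that this function starts at $1$ with negative slope.

The ingredients have precedents. The inexactness criterion is that of Dembo, Eisenstat and Steihaug [7]. One-step residual inequalities are standard for damped Newton methods; see Bank and Rose [3] and, recently, [4]. The simplest related proof known to us is the constant-step argument of Polyak and Tremba [9, Theorem 1], for exact directions, a Lipschitz derivative and $\nu=1$. In that special case our proof is close to theirs, and saves only the induction and the explicit choice of a step. Shea and Schmidt [10] compare an exact line search with a fixed step and with the unit step in strongly convex minimization. A condition of the form $\nu(1+\gamma)>1$, with $\nu$ the exponent of an error bound, occurs in the local analysis of Lee and Wright [8].

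Section 5 shows that the restrictions in Section 4 are needed. Its slowly convergent examples are built by prescribing the iterates, a technique familiar from Cartis, Gould and Toint [5].

## 2. The two-level estimate

Let $V_H\subset V_h\ne\{0\}$ be finite dimensional subspaces of a real Hilbert space $V$ of functions. Let $F\colon V\to V'$ and $F(u)=g$, and denote the Galerkin solutions by $u_H$ and $u_h$. Assume that $J=F'(u_H)$ exists. The corrected approximation $u_h^0\in V_h$ is defined by

$$\langle J(u_h^0-u_H),v\rangle=\langle g-F(u_H),v\rangle,\qquad v\in V_h. \tag{2.1}$$

Theorem 2.4 of [2] assumes that

$$\langle F(v)-F(w),v-w\rangle\ge\zeta(\|v-w\|)\,\|v-w\|,\qquad v,w\in V_h,$$

where $\zeta$ increases from $0$ to $\infty$. Through its Lemma 2.3 it also assumes that $\zeta(ts)/t\to\alpha\zeta(s)$ as $t\downarrow0$, for some $\alpha>0$ and every $s\ge0$. The case $s=1$ shows that this limit also equals $s\alpha\zeta(1)$. Hence $\zeta(s)=cs$ with $c>0$, and $\alpha=1$. Differentiating the monotonicity inequality gives

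$$\langle Jw,w\rangle\ge c\|w\|^2,\qquad w\in V_h. \tag{2.2}$$

Put $Q(z)=F(z)-F(u_H)-J(z-u_H)$. The smoothness hypothesis at a point $z$ is

$$|\langle Q(z),v\rangle|\le K\|(z-u_H)^2\|_{V'}\|v\|,\qquad v\in V_h. \tag{2.3}$$

**Theorem 2.1.** *Let $z=u$ or $z=u_h$, and assume (2.2) and (2.3). Then*

$$\|z-u_h^0\|\le\Big(1+\frac{\|J\|}{c}\Big)\inf_{\chi\in V_h}\|z-\chi\|+\frac Kc\,\|(z-u_H)^2\|_{V'}.$$

*Proof.* Take $\chi\in V_h$ and $w=u_h^0-\chi$. In (2.1) we may replace $g$ by $F(z)$, so

$$c\|w\|^2\le\langle Jw,w\rangle=\langle J(z-\chi)+Q(z),w\rangle .$$

Now use (2.3) and $\|z-u_h^0\|\le\|z-\chi\|+\|w\|$. □

Let $\Gamma(r)$ be a Lipschitz constant of $F$ on the ball of radius $r$ about $0$, and suppose that $a=(\|g\|+\|F(0)\|)/c>0$. Monotonicity gives $c\|u_H\|^2\le\langle g-F(0),u_H\rangle$, so $\|u_H\|\le a$ and $\|J\|\le\Gamma(2a)$. The case $z=u$ therefore yields estimate (2.11) of [2], with $1$ in place of $8/\alpha$.

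**Remark.** In [2] smoothness is assumed only at $z=u_h$, and the last step of the proof tacitly bounds $\|(u-u_h)^2\|_{V'}$ by $\|(u-u_H)^2\|_{V'}$. Without a further hypothesis the resulting estimate can fail. Take $V=\mathbf R^2$ with the Euclidean norm and $\langle w^2,v\rangle=\eta^4w_1^2v_1+w_2^2v_2$, where $\eta>0$. Let

$$F(v)=(v_1+v_1^3,\,v_2),\quad u=(1,0),\quad V_H=\{0\},\quad V_h=\operatorname{span}\{(1,\eta)\}.$$

Then $u_h=t(1,\eta)$ with $0<t<1$. For $v=(1,\eta)$ we have $\langle Q(u_h),v\rangle=t^3$ and $\langle u_h^2,v\rangle=t^2(\eta^4+\eta^3)$, so the hypothesis of [2] holds with $K=\eta^{-3}$. Since $K\|u^2\|_{V'}=\eta$ and $\operatorname{dist}(u,V_h)\le\eta$, the asserted error bound is $O(\eta)$. However, $u_h^0=2(1,\eta)/(1+\eta^2)$, so $\|u-u_h^0\|\to1$ as $\eta\to0$.

## 3. The approximate Newton iteration

Let $F\colon\mathbf R^n\to\mathbf R^n$ be differentiable. The domain and the range may carry any two norms, for example those of $V_H$ and $V_H'$. At each iterate $x^k$ the matrix $J_k=F'(x^k)$ is assumed nonsingular, and we write

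$$r_k=\|F(x^k)\|,\qquad \kappa_k=\|J_k\|\,\|J_k^{-1}\|.$$

The iteration stops if $r_k=0$. Otherwise the method of [2] finds a direction $p^{k+1}$ with

$$\|F(x^k)+J_kp^{k+1}\|\le\varrho_kr_k,\qquad 0\le\varrho_k\le\min\{\tfrac12,\ c_0/\kappa_k\}. \tag{3.1}$$

It then forms $x^{k+1}$ by adding to $x^k$ a linear combination of $p^{k+1}$ and earlier directions, subject to

$$r_{k+1}\le\|F(x^k+\tau p^{k+1})\|\qquad\text{for all }0<\tau\le1. \tag{3.2}$$

We use no other property of the method.

The hypotheses on $F$ are that, for some $\nu,\gamma\in(0,1]$ and all $k$ and $y$,

$$\|J_k^{-1}F(x^k)\|\le\delta\,r_k^{\nu}, \tag{3.3}$$

$$\|F(x^k+y)-F(x^k)-J_ky\|\le\frac{K_\gamma}{1+\gamma}\|y\|^{1+\gamma}. \tag{3.4}$$

The first is condition (4.1) of [2]. Condition (4.2) of [2] bounds the norm of the matrix $\int_0^1[F'(x^k+ty)-J_k]\,dt$ by $K_\gamma\|y\|^\gamma/(1+\gamma)$. Applying this matrix to $y$ gives (3.4).

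## 4. Global convergence and mesh independence

Fix a positive number $R\ge r_0$ and put

$$\theta=\nu(1+\gamma)-1,\qquad C=\frac{K_\gamma}{1+\gamma}\big((1+c_0)\delta\big)^{1+\gamma},\qquad \varepsilon=\max_{0\le\tau\le1}\Big(\frac\tau2-CR^\theta\tau^{1+\gamma}\Big).$$

The function being maximized vanishes at $0$ and has slope $\frac12$ there. Hence $0<\varepsilon\le\frac12$.

**Theorem 4.1.** *Assume (3.1)–(3.4) and $\theta\ge0$. Then, for any initial vector, $r_{k+1}\le(1-\varepsilon)r_k$ at every step. In particular,*

$$\|F(x^k)\|\le(1-\varepsilon)^k\|F(x^0)\|.$$

*Proof.* Write $f=F(x^k)$, $J=J_k$, $p=p^{k+1}$ and $s=J^{-1}f$. By (3.1),

$$\|p+s\|\le\|J^{-1}\|\,\varrho_k\|Js\|\le c_0\|s\|,$$

so (3.3) gives $\|p\|\le(1+c_0)\delta r_k^\nu$. Since $f+\tau Jp=(1-\tau)f+\tau(f+Jp)$, conditions (3.1), (3.2) and (3.4) yield

$$\frac{r_{k+1}}{r_k}\le1-(1-\varrho_k)\tau+Cr_k^\theta\tau^{1+\gamma},\qquad 0<\tau\le1. \tag{4.1}$$

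Letting $\tau\to0$ shows that the residuals never increase, so $r_k^\theta\le R^\theta$. As $\varrho_k\le\frac12$, the right side of (4.1) is at most $1-(\tau/2-CR^\theta\tau^{1+\gamma})$, whose minimum is $1-\varepsilon$. □

**Remark.** Inequality (4.6) of [2] has the exponent $\nu\gamma$ where (4.1) has $\theta=\nu\gamma+\nu-1$. A factor $r_k^{\nu-1}$ is lost there in the division by $r_k$. The two exponents agree for $\nu=1$, which includes every problem with uniformly bounded $J_k^{-1}$.

Condition (3.2) constrains only the residual of $x^{k+1}$, so the vectors themselves need not converge (Example 5.5). They do converge for strongly monotone problems, and whenever the steps are bounded in terms of the directions.

**Corollary.** *Under the hypotheses of Theorem 4.1, $x^k$ converges to a zero of $F$ in either of the following cases:*

(a) *$\|F(x)-F(y)\|\ge\zeta(\|x-y\|)$ for all $x,y$, with $\zeta$ increasing and positive on $(0,\infty)$;*

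(b) *$\|x^{k+1}-x^k\|\le B\|p^{k+1}\|$ for a constant $B$ and all $k$.*

*Proof.* In case (a), $\zeta(\|x^j-x^k\|)\le r_j+r_k\to0$. In case (b), the step lengths are $O(r_k^\nu)$ and hence summable. In both cases $\{x^k\}$ is a Cauchy sequence, and $F$ vanishes at its limit by continuity. □

The other endpoint of (4.1), $\tau=1$, gives mesh independence.

**Theorem 4.2.** *Assume (3.1)–(3.4), $\theta>0$, and $\varrho_k\le r_k^\xi$ for some $\xi>0$. Put $\mu=\min\{\xi,\theta\}$, and let $k_0$ be the least nonnegative integer with*

$$(1+C)\big(R(1-\varepsilon)^{k_0}\big)^\mu\le\tfrac12 .$$

*Then, for $k\ge k_0$,*

$$r_{k+1}\le(1+C)\,r_k^{1+\mu}\qquad\text{and}\qquad \frac{r_{k+1}}{r_k}\le2^{-(1+\mu)^{k-k_0}}.$$

*Thus one $k_0$ serves for all discretizations with the same $\nu,\gamma,\xi,c_0$ and with common upper bounds for $\delta$, $K_\gamma$ and $r_0$.*

*Proof.* Let $q_k=(1+C)r_k^\mu$. For $k\ge k_0$, Theorem 4.1 gives $q_k\le\frac12$, and hence $r_k\le1$. Taking $\tau=1$ in (4.1) gives $r_{k+1}\le q_kr_k$. Therefore $q_{k+1}\le q_k^{1+\mu}$, and the second bound follows. The dimension does not enter the definition of $k_0$. □

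For the exponent $\xi=\nu\gamma$ chosen in [2], the order obtained is $\nu(1+\gamma)$. In particular, convergence is quadratic when $\nu=\gamma=1$.

The remaining exponents are handled by rescaling $\tau$.

**Theorem 4.3.** *Assume (3.1)–(3.4) and $\theta<0$, and put $\beta=-\theta/\gamma$. Then*

$$r_k\le R\,(1+\beta\varepsilon k)^{-1/\beta}.$$

*Proof.* Neither (4.1) nor the monotonicity of $r_k$ depends on the sign of $\theta$. Let $t_k=r_k/R\le1$ and replace $\tau$ by $\tau t_k^\beta$ in (4.1). Since $\theta+\beta\gamma=0$, minimizing over $\tau$ gives $t_{k+1}\le(1-\varepsilon t_k^\beta)t_k$. Unless the iteration terminates, the inequality $(1-y)^{-\beta}\ge1+\beta y$ gives $t_{k+1}^{-\beta}\ge t_k^{-\beta}+\beta\varepsilon$. Sum over the steps and use $t_0\le1$. □

Thus $F(x^k)\to0$ for all exponents allowed in [2].

## 5. Sharpness of the convergence results

All examples are scalar and use exact Newton directions, so $\kappa_k=1$ and $\varrho_k=0$. Their derivatives are Hölder continuous on all of $\mathbf R$, so they satisfy the integral condition of [2] as well as (3.4). We write $a_j\asymp b_j$ if $a_j/b_j$ stays between two positive constants.

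**Example 5.1** (for every pair of exponents with $\theta<0$, the order in Theorem 4.3 is attained). Let $w_j=j^{-1-\nu/\beta}$. Since $\beta\gamma+\nu(1+\gamma)=1$, we have $w_j^{1+\gamma}=j^{-1-1/\beta}$. Define

$$a_j=\frac1{1+\gamma}\Big(w_j^{1+\gamma}+2\sum_{i>j}w_i^{1+\gamma}\Big)\asymp j^{-1/\beta},\qquad \ell_j=\frac{a_j}{w_j^\gamma}\asymp jw_j\asymp a_j^\nu .$$

Choose $N$ so that $\ell_j\ge2w_j$ for $j\ge N$. Put $z_N=0$, $z_{j+1}=z_j+\ell_j$, and

$$\psi(x)=\sup_{j\ge N}\max\{0,\ w_j-|x-z_j|\},\qquad F(x)=\int_x^\infty\psi(t)^\gamma\,dt .$$

The function $\psi$ is $1$-Lipschitz, so $F'=-\psi^\gamma$ is $\gamma$-Hölder with constant $1$. The tents forming $\psi$ do not overlap, whence $F(z_j)=a_j$ and $F'(z_j)=-w_j^\gamma$.

The Newton step from $z_j$ therefore has length $\ell_j\asymp F(z_j)^\nu$ and ends at $z_{j+1}$. It satisfies (3.2) because $F$ is nonnegative and nonincreasing. Thus $x^k=z_{N+k}$ satisfies (3.1)–(3.4), while $r_k\asymp(k+1)^{-1/\beta}$. No geometric bound holds.

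**Example 5.2** (geometric convergence can fail even if $F'$ vanishes only at the unique root). Let $\psi$ be the sum, over $j\ge7$, of the disjoint tent functions with centre $1/j$, height $j(j-6)$ and half-width $j^{-4}$. This function is integrable. Put

$$F(x)=x^7\exp\int_0^x\psi(t)\,dt,\qquad 0\le x\le1 .$$

Continue $F$ by its tangent line for $x>1$, and as an odd function for $x<0$.

On $(0,1]$ we have $F'/F=7/x+\psi$, with $\psi=O(x^{-2})$ and, almost everywhere, $\psi'=O(x^{-6})$. Hence $F'=O(x^5)$, and

$$F''=F\cdot\big[(7/x+\psi)^2-7/x^2+\psi'\big]$$

is essentially bounded. So $F'$ is Lipschitz on $\mathbf R$ and positive except at $0$.

Moreover, $F/F'\le x/7\le F^{1/7}/7$ on $(0,1]$. Thus (3.3) holds with $\nu=1/7$, uniformly over the nonzero points of any bounded set. At $x=1/j$ we have $F'/F=j(j+1)$, so the Newton step leads to $1/(j+1)$. It satisfies (3.2) because $F$ is positive and increasing there. From $x^0=1/7$ we obtain $r_k\ge(k+7)^{-7}$.

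**Example 5.3** (Theorem 4.2 fails for $\theta=0$). For $F(x)=x|x|^\gamma$, condition (3.3) holds with $\nu=1/(1+\gamma)$. The Newton iterates $x^{k+1}=\frac{\gamma}{1+\gamma}x^k$ satisfy (3.2), and their residual ratio is a positive constant.

**Example 5.4** (Theorem 4.2 needs a bound on $r_0$). For $F(x)=2x+\sin x$ we may take $\nu=\gamma=\delta=K_1=1$. Starting from $x^0=2\pi\cdot3^N$, each of the first $N$ Newton steps satisfies (3.2) and divides both the iterate and the residual by exactly $3$. The linear phase can therefore be arbitrarily long.

**Example 5.5** (the iterates need not converge). Let $F(x)=x^2-1$, and let $y_k\downarrow1$ be the Newton sequence with $y_0=2$. Since $F$ is even, $x^k=(-1)^ky_k$ satisfies (3.1)–(3.4) with $\nu=\gamma=1$. Each difference $x^{k+1}-x^k$ is a multiple of $p^{k+1}$, so the algorithm of [2] admits this sequence. It has two limit points.

## Conclusions

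Under (3.1)–(3.4), the convergence of the residuals follows from the single inequality (4.1). It is geometric for $\nu(1+\gamma)\ge1$, and in the worst case only algebraic below this threshold. Strictly above the threshold, with tolerances bounded by a positive power of the residual, it becomes superlinear. The number of steps before this happens is bounded independently of the mesh, provided that the constants and the initial residuals are uniformly bounded.
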